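# A Stacking Theorem and its application to the Widths of Hierarchical Mirroring Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The Mirroring Theorem of Deepthi and Eswaran arranges exactly invertible codes into a hierarchy of autoencoders, each compressing the code of the one above it. We determine how far this extends to codes that are invertible only within a tolerance. Suppose that a data set has a fine code with m units and a coarse code with r < m units. We show that**

**(i) a hierarchy whose lower node has r units needs, in the worst case, exactly m + r units at its upper node, even if every error may grow by an arbitrary constant factor;**

**(ii) widening the lower node to anything less than m saves at most two of those units;**

**(iii) for any number of levels, concatenating some of the given codes is optimal up to two units per code, and is exactly optimal when codes may take values in polyhedra.**

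**The lower bounds hold against all continuous encoders and decoders, hence against networks of every size and depth. It follows that the worst-case overhead in width is the golden ratio for two levels and 4 for arbitrarily many. The proof uses differential forms and rational homotopy theory. We also give an explicit data set on which the upper node cannot remove even one input dimension.**

## I. INTRODUCTION

A Mirroring Neural Network (MNN), or autoencoder, reproduces its input through a narrow layer. The Mirroring Theorem [1] concerns a tree of MNNs in which the root reduces the input to m units and its children reduce that code to r units. The theorem assumes invertible maps. Under this assumption the arrangement costs nothing, since any code of the input is also a function of an invertible code. The Tandem Algorithm of [1], however, trains each node only to a threshold. Its authors remark that a child may have to be given the raw input if its parent has discarded too much. We ask how wide the parent must be for this never to be necessary.

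Single autoencoders have been studied extensively. Their least uniform error is the manifold width of DeVore, Howard and Micchelli [2], whose Lipschitz version is treated in [3]. Topological obstructions appear in [4] & [5]. Several codes are learned together in stacked autoencoders [6], nested dropout [7] and Matryoshka representations [8]. For linear maps and squared error, principal components serve all widths at once. Difficulties in ordering nonlinear codes are discussed in [9], and a bottleneck obstruction for stacked sparse autoencoders is proved in [10]. The corresponding question for bits is successive refinement [11], where the loss under squared error is at most half a bit per sample [12]. We know of no earlier lower bound comparing a stack of unrestricted continuous autoencoders with separate ones.

Our main contribution is such a lower bound. It says that the widths add: in the worst case, the units spent on a coarse code are of essentially no use to a fine one. The matching construction, concatenation with doubling, is a known device. It and the numerical argument for the constant 4 come from online bidding, which Chrobak, Kenyon, Noga and Young [13] applied to nested sets of medians. There one can count facilities. A continuous stack need not contain any of the given codes, and one real unit can carry information at many scales, so the obstruction here has to be topological.

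Section II proves the Stacking Theorem. Section III applies it to hierarchical classifiers. Section IV gives an explicit example with the exact threshold m + r, and Section V discusses the scope of the results.

## II. STACKING THEOREM

All maps are continuous, and $\|\cdot\|$ is the maximum norm. Let $X\subset\mathbb R^n$ be compact. A *mirror* of width $m$ is a pair $E:X\to\mathbb R^m$, $D:\mathbb R^m\to\mathbb R^n$. Its error is $\max_X\|DE(x)-x\|$.

A *stack* of widths $M_1\le\dots\le M_k$ consists of encoders

$$X\to\mathbb R^{M_k}\to\mathbb R^{M_{k-1}}\to\dots\to\mathbb R^{M_1}$$

and decoders $P_i:\mathbb R^{M_i}\to\mathbb R^n$. Thus level $k$ is the root and level 1 is the coarsest. We write $F_i:X\to\mathbb R^{M_i}$ for the composite encoder and $e_i=\max_X\|P_iF_i(x)-x\|$ for the error of level $i$.

*Polyhedral* mirrors and stacks are defined in the same way, with each code space $\mathbb R^M$ replaced by any compact polyhedron of dimension at most $M$. This is the setting of Alexandrov widths.

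A *chain* is a sequence $0=i_0<i_1<\dots<i_q\le k$. It is *complete* if $i_q=k$. It *fits with weights* $w_1,\dots,w_k$ if

$$w_{i_1}+\dots+w_{i_t}\le M_{i_{t-1}+1}\qquad(t=1,\dots,q).\tag{1}$$

**Statement of the Theorem:**

Let $m_1<\dots<m_k$ and $M_1\le\dots\le M_k$ be positive integers, and let $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_k>0$. Call $X$ *compressible* if, for every $i$, it has a mirror of width $m_i$ and error at most $\varepsilon_i$.

(i) If a complete chain fits with weights $m_i$, every compressible set has a stack of widths $M_i$ with $e_i\le\varepsilon_i$ for all $i$.

(ii) Put $w_i=\max(m_i-2,0)$ for $i<k$, and $w_k=m_k$. If no complete chain fits with weights $w_i$, there is a compressible set $X\subset\mathbb R^{m_1+\dots+m_k}$ on which every stack of widths $M_i$ has

$$e_i\ge\varepsilon_{i-1}/4\quad\text{for some }i.$$

The mirrors of this set have linear encoders.

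(iii) For polyhedral mirrors and stacks, (i) remains true and is exact. If no complete chain fits with weights $m_i$, then on some compressible set every stack has $e_i\ge\varepsilon_{i-1}/4$ for some $i$.

The ratios $\varepsilon_{i-1}/\varepsilon_i$ are arbitrary, so the loss of accuracy in (ii) and (iii) is unbounded.

**Proof:**

### A. The construction

Let $(E_i,D_i)$ be the given mirrors. Choose a point $o_t$ of the code space outside $E_{i_t}(X)$, adding an isolated point in the polyhedral case. For $i_{t-1}<i\le i_t$, put $F_i=(E_{i_1},\dots,E_{i_t})$. By (1) this code has width at most $M_i$, and we pad it if necessary. The lower encoders delete blocks.

To decode, replace each deleted block by its point $o_t$. The compact sets

$$\{(E_{i_1}x,\dots,E_{i_t}x,o_{t+1},\dots,o_q):x\in X\},\qquad t=1,\dots,q,$$

are disjoint. By Tietze's theorem there is one root decoder which, on the $t$-th set, applies $D_{i_t}$ to block $t$. Level $i$ then has error at most $\varepsilon_{i_t}\le\varepsilon_i$. This proves (i) in both settings, with each $P_i$ a composite of level-by-level decoders.

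### B. Kernels

For the lower bounds, put $m=m_k$ and $Q=[-2,2]^m$. A code with fewer than $m$ units cannot be chosen continuously and accurately for every point of $Q$. We shall replace such a choice by a signed average of codes, described by a differential form.

A *$w$-kernel of tolerance $\delta$* consists of a compact set $B\subset\mathbb R^r$, a map $\psi:B\to\mathbb R^m$ and a smooth $r$-form $\Theta$ on $\mathbb R^m\times\mathbb R^r$, with coordinates $(a,b)$, such that:

- **(K1)** $\Theta$ vanishes unless $b$ lies in a fixed compact set $B'\subset\operatorname{int}B$. For $a\in Q$, both $\Theta$ and $d\Theta$ vanish unless $\|a-\psi(b)\|\le\delta$.
- **(K2)** The integral of $\Theta$ over $\{a\}\times\mathbb R^r$ is 1 for every $a$.
- **(K3)** Every monomial of $d\Theta$ contains exactly $w+1$ of the differentials $da_1,\dots,da_m$.

**Lemma 1.** Let $0\le w<m$ and $\delta>0$. There are $w$-kernels of tolerance $\delta$ of both of the following kinds.

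(a) $r=m$, $\psi$ is the inclusion, and $B$ has a map into a $w$-dimensional polyhedron in $\mathbb R^m$ that moves points by at most $\delta$.

(b) $B=[-1,1]^r$ with $r=w+2$. If $w=0$, one may also take $r=1$.

*Proof.* Let $L$ be a triangulation of $Q$ of mesh at most $\delta/4$, with ordered vertices. Take a smooth partition of unity $(\phi_v)$ on $\mathbb R^m$ subordinate to the preimages of the open vertex stars under a retraction onto $Q$. The Whitney forms [14]

$$W_{[v_0,\dots,v_j]}=j!\sum_{i=0}^j(-1)^i\phi_{v_i}\,d\phi_{v_0}\wedge\dots\wedge\widehat{d\phi_{v_i}}\wedge\dots\wedge d\phi_{v_j}$$

satisfy $dW_\tau=\sum_\sigma[\sigma:\tau]W_\sigma$, where $[\sigma:\tau]$ is the incidence number. Within $Q$, the form $W_\tau$ is supported in the simplices containing $\tau$.

It suffices to find $B$, $\psi$ and smooth forms $\xi_\tau$ of degree $r-\dim\tau$, for $\dim\tau\le w$, compactly supported in $\operatorname{int}B$, such that

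$$d\xi_\tau=\xi_{\partial\tau},\qquad \int\xi_v=1\ \text{ for vertices }v,\qquad \psi(\operatorname{supp}\xi_\tau)\text{ lies within }\delta/2\text{ of }\tau.\tag{2}$$

Indeed, put

$$\Theta=\sum_{j=0}^w(-1)^{j(j-1)/2}\sum_{\dim\tau=j}W_\tau(a)\wedge\xi_\tau(b).$$

Its derivative telescopes to $\pm\sum_{\dim\sigma=w+1}W_\sigma\wedge\xi_{\partial\sigma}$. This gives (K3), and (K1) and (K2) follow from (2).

For (a), let $B$ be a thin closed neighbourhood of the $w$-skeleton of $L$. Let $\xi_\tau$ be the current of integration over $\tau$, convolved with a fixed narrow bump, with a sign depending only on $\dim\tau$. For (b) with $w=0$, take disjointly supported bump forms $\xi_v$, and let $\psi=v$ on the support of $\xi_v$.

There remains (b) with $w\ge1$. Embedding the skeleton by general position would take $2w+1$ dimensions, and the van Kampen–Flores obstruction to doing better persists for chain maps modulo 2 [15]. We therefore work over $\mathbb Q$, using the method of weights from rational homotopy theory [16] & [17].

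*Step 1: an auxiliary space.* Let $A$ be the rational cochain complex of the $w$-skeleton, with $j$-cochains placed in degree $r-j$. It is a chain complex in degrees $2,\dots,r$, and $H_r(A)=\mathbb Q$ consists of the constant functions on vertices. For $\sigma\in L$, let $A_\sigma$ be the subcomplex of cochains supported on simplices containing $\sigma$.

Let $\Gamma$ be the Dold–Kan functor from chain complexes to simplicial vector spaces [18, Ch. III]. Writing $\bar\sigma$ for the closed simplex, define the simplicial set

$$Z=\bigcup_{\sigma\in L}\bar\sigma\times\Gamma A_\sigma\ \subset\ L\times\Gamma A.$$

Its 1-skeleton lies in the contractible subcomplex $L\times0$, so $Z$ is simply connected. Multiplication by 2 in $A$ induces a self-map of $Z$, which we call *doubling*.

*Step 2: its homology.* Each $\Gamma A_\sigma$ is homotopy equivalent to a finite product of spaces $K(\mathbb Q,j)$ with $j\ge2$. Its rational homology is the free graded-commutative algebra on $H_*(A_\sigma)$, and doubling acts by $2^\nu$ on words of length $\nu$. Evaluating formal sums of simplices gives a natural chain map $C_*(\Gamma A_\sigma;\mathbb Q)\to A_\sigma$ on normalized chains. It is left inverse to the Hurewicz map, so it is an isomorphism on the part of homology with eigenvalue 2.

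Consider the maps of total complexes

$$\bigoplus_\sigma\sigma\otimes C_*(\Gamma A_\sigma;\mathbb Q)\longrightarrow\bigoplus_\sigma\sigma\otimes A_\sigma\longrightarrow A,$$

the second being induced by the augmentation of $C_*(L)$. Filter by $\dim\sigma$. By the Eilenberg–Zilber theorem the first complex computes $H_*(Z;\mathbb Q)$. This homology is therefore finite-dimensional in each degree, and all eigenvalues of doubling on its reduced part belong to $\{2,4,8,\dots\}$. By the five lemma, the first map is an isomorphism on the generalized 2-eigenspaces of homology.

The middle complex has the basis $\sigma\otimes\tau^*$, where $\sigma\subset\tau$ and $\tau^*$ is the indicator cochain. Filtered by $\dim\tau$, it has graded pieces $C_*(\bar\tau)\otimes\tau^*$. Hence the second map is a homology isomorphism.

The composite $H_r(Z;\mathbb Q)\to H_r(A)=\mathbb Q$ is thus a nonzero class $\zeta\in H^r(Z;\mathbb Q)$, and doubling multiplies it by 2.

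*Step 3: $\zeta$ is nonzero on a sphere.* We use the following facts from [17, §§12, 15]. A simply connected space of finite rational type has a minimal model $(\Lambda V,d)$ with $V$ of finite type in degrees at least 2. Self-maps of the space are represented by endomorphisms of the model. The linear-part map $H^j(\Lambda V)\to V^j$ is dual to the rational Hurewicz map.

Doubling acts on the exact sequence

$$H^j(\Lambda V)\to V^j\to H^{j+1}(\Lambda V^{<j}),$$

whose second map is induced by $d$. By induction on $j$, its eigenvalues on the indecomposables $V^j$ lie in $\{2,4,8,\dots\}$. Its eigenvalues on decomposable elements therefore lie in $\{4,8,\dots\}$. So $\zeta$ has no decomposable representative. Its linear part is nonzero, and $\zeta$ evaluates nontrivially on some map $S^r\to|Z|$.

*Step 4: the forms.* Approximate that map by a simplicial map from a subdivision $S$ of the sphere. Its first component is a simplicial map $\theta:S\to L$. Its second component gives a chain map $\chi:C_*(S;\mathbb Q)\to A$ with $\chi(\rho)\in A_{\theta(\rho)}$ for every simplex $\rho$. The function $\chi([S])$ is a nonzero constant, and we rescale $\chi$ to make it 1.

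Define cochains on $S$ by $u_\tau(\rho)=\chi(\rho)(\tau)$. The coboundary of $u_\tau$ is $u_{\partial\tau}$, and $u_v([S])=1$. Moreover, $u_\tau(\rho)\ne0$ implies $\theta(\rho)\subset\tau$.

Convert the $u_\tau$ to smooth Whitney forms on the sphere. Pull these back by a smooth degree-one map $g:\mathbb R^r\to S^r$ that is constant outside $[-\frac12,\frac12]^r$. Call the results $\xi_\tau$, and put $\psi=\theta\circ g$. The forms have positive degree, so they vanish outside that smaller cube. The set $\psi(\operatorname{supp}\xi_\tau)$ lies in simplices meeting $\tau$. Thus (2) holds. ∎

### C. The data set

We prove (ii) and (iii) together, taking $w_i=m_i$ in (iii). For each $i<k$, choose a $w_i$-kernel $(B_i,\psi_i,\Theta_i)$ of tolerance $\varepsilon_i/4$, with $B_i\subset\mathbb R^{r_i}$. For (ii) use kind (b) with $r_i=m_i$. For (iii) use kind (a). Put $\Omega_i=d\Theta_i$ and

$$X=\{(x,b_1,\dots,b_{k-1}):\ x\in[-1,1]^m,\ b_i\in B_i,\ \|\psi_i(b_i)-x\|\le\tfrac34\varepsilon_i\ \text{ for all }i<k\}.$$

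The data point with these coordinates is $(x,\mu b_1,\dots,\mu b_{k-1})$, where $\mu>0$ is so small that always $\|\mu b_i\|\le\varepsilon_k$.

The code $x$, decoded as $(x,0)$, has error at most $\varepsilon_k$. The code $b_i$, decoded as $(\psi_i(b_i),0)$, has error at most $\varepsilon_i$. In (iii) we first move $b_i$ into its polyhedron, and the same bound holds. So the data set is compressible.

Put $\eta_i=\varepsilon_{i-1}/4$, and suppose that a stack has $e_i<\eta_i$ for every $i$. We claim that there are smooth maps $p_i:U\to\mathbb R^m$ on a neighbourhood $U$ of $X$ with

$$\|p_i-x\|<\eta_i\ \text{ on }X,\qquad \operatorname{rank}d(p_1,\dots,p_\ell)\le M_\ell\ \text{ on }U\quad(1\le i,\ell\le k).\tag{3}$$

To obtain them, approximate all encoders and decoders by smooth maps, and let $p_i$ be the first $m$ coordinates of $P_iF_i$. The maps $p_1,\dots,p_\ell$ all factor smoothly through $F_\ell$, which gives the rank bound.

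In the polyhedral case, embed each code space in a Euclidean space and extend the maps before smoothing. Follow each smoothed encoder by a smooth map, close to the identity, from a neighbourhood of its polyhedron into the polyhedron. The map $\sum_v\phi_v(\cdot)v$, for a partition of unity subordinate to the stars of a fine triangulation, will do. Then $F_\ell$ again has rank at most $M_\ell$.

It remains to show that (3) is impossible when no complete chain fits.

### D. An exact form

For $0\le i<k$, let $c_i$ be the least total weight of a fitting chain ending at $i$. Here $c_0=0$, and $c_i=\infty$ if there is no such chain. Since no chain extends to $k$, we have $M_{i+1}-c_i<m$ whenever $c_i$ is finite.

For $T\subset\{1,\dots,k-1\}$, with $\max\emptyset=0$, put

$$w(T)=\sum_{j\in T}w_j,\qquad \ell(T)=1+\max T,$$

$$s(T)=1+\max\{M_{i+1}-c_i:\ 0\le i\le\max T,\ c_i\le w(T)\}.$$

Then $1\le s(T)\le m$, and both $s$ and $\ell$ are nondecreasing under inclusion. Call $T$ *paid* if $c_{\max T}\le w(T)$. The empty set is paid. Every paid set satisfies

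$$w(T)+s(T)>M_{\ell(T)},\tag{4}$$

$$j\notin T\ \text{ and }\ w_j<s(T)\quad\Longrightarrow\quad T\cup\{j\}\text{ is paid}.\tag{5}$$

For (4), take $i=\max T$ in the definition of $s$. Statement (5) is immediate if $j<\max T$. Otherwise, an index $i$ attaining the maximum has $c_i+w_j\le M_{i+1}$. Its chain extends to $j$, so $c_j\le w(T)+w_j$.

We work with forms on $\mathbb R^m\times U\times\prod_j\mathbb R^{r_j}$, with independent variables $(a,y,b)$. The maps $p_i$ are evaluated at $y$, and $\Theta_j$ at $(a,b_j)$. Let $\omega$ be an $m$-form in $a$ alone, of integral 1, supported in $\|a\|\le1/4$.

Adjoin graded-commuting symbols $z_j$ of degree $r_j$, with $dz_j=\Omega_j$. Let $z_{T^c}$ be the ordered product of the $z_j$ with $j\notin T$. The element $G_0=\omega\,z_1\cdots z_{k-1}$ is closed, because $\omega\wedge\Omega_j=0$ by (K3). Starting from it, we construct closed elements

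$$G_q=\sum_{|T|=q}\gamma_T\,z_{T^c}$$

with the following property.

> **(H)** If $T$ is not paid, then $\gamma_T=0$. If $T$ is paid, then $\gamma_T$ is a sum of terms, each a smooth function times a product of differentials of coordinates of $b$, of $a$, and of $p_1,\dots,p_{\ell(T)}$. Each term has exactly $m+w(T)$ factors of the last two kinds, and these include every $da_\nu$ with $\nu>s(T)$.

Property (H) holds for $\gamma_\emptyset=\omega$. Suppose that $G_q$ has been constructed. The coefficient of $z_{T^c}$ in $dG_q$ is $d\gamma_T$, so each $\gamma_T$ is closed.

For paid $T$, let $H_t$ be the homotopy

$$a_\nu\longmapsto(1-t)a_\nu+t\,p_{\ell(T),\nu}(y)\qquad(\nu\le s(T)),$$

which fixes all other variables. Each term of $H_1^*\gamma_T$ has $m+w(T)$ factors drawn from the $da_\nu$ with $\nu>s(T)$ and the components of $dp_1,\dots,dp_{\ell(T)}$. By (3) and (4), these covectors span a space of dimension at most

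$$m-s(T)+M_{\ell(T)}<m+w(T).$$

Hence $H_1^*\gamma_T=0$, and the homotopy formula gives

$$\gamma_T=d\beta_T,\qquad \beta_T=-\int_0^1\iota_{\partial_t}H^*\gamma_T\,dt.$$

The form $\beta_T$ has the shape described in (H), with $m+w(T)-1$ factors in place of $m+w(T)$. For unpaid $T$, put $\beta_T=0$.

Now define $G_{q+1}=G_q-d\sum_{|T|=q}\beta_Tz_{T^c}$. This element is closed, and its coefficients are

$$\gamma_{T'}=\sum_{j\in T'}\pm\,\beta_{T'\setminus\{j\}}\wedge\Omega_j\qquad(|T'|=q+1).\tag{6}$$

By (K3), a term of $\beta_T\wedge\Omega_j$ has $m+w(T)+w_j$ factors of the kinds counted in (H). At least $m-s(T)+w_j+1$ of them are differentials $da_\nu$. The term therefore vanishes unless $w_j<s(T)$, in which case $T\cup\{j\}$ is paid by (5). Together with the monotonicity of $s$ and $\ell$, this proves (H) for $G_{q+1}$.

There are no sets $T$ of size $k$, so $G_k=0$ and $G_0=d\sum_T\beta_Tz_{T^c}$. Substitute $\Theta_j$ for $z_j$, and then restrict to $a=x$, $y=(x,b)$. On $U$ we obtain

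$$\omega\wedge\Theta_1\wedge\dots\wedge\Theta_{k-1}=d\Psi,\qquad \Psi=\sum_T\beta_T\wedge\Theta_{T^c}.\tag{7}$$

### E. Supports and the contradiction

Let $y=(x,b)\in X$ and $\|a-x\|\le\eta_{\ell(T)}$. We claim that if $\gamma_T$ or $\beta_T$ is nonzero at $(a,y,b)$, then

$$\|x\|\le\tfrac12,\qquad\text{and}\qquad b_j\in B_j',\ \ \|\psi_j(b_j)-x\|\le\tfrac12\varepsilon_j\ \text{ for all }j\in T.\tag{8}$$

We use induction on $|T|$. For $\gamma_\emptyset$, the claim follows from $\|a\|\le1/4$ and $\eta_1=1/4$.

The claim for $\gamma_T$ implies the claim for $\beta_T$. Indeed, by (3) the homotopy keeps every coordinate of $a$ within $\eta_{\ell(T)}$ of the corresponding coordinate of $x$.

If $T\ne\emptyset$ and $\gamma_T$ is nonzero at the point, then by (6) both $\beta_{T\setminus\{j\}}$ and $\Omega_j$ are nonzero there for some $j\in T$. The induction hypothesis applies to the former, since $\eta_{\ell(T)}\le\eta_{\ell(T\setminus\{j\})}$. For the latter, $a\in Q$, so (K1) gives $b_j\in B_j'$ and $\|\psi_j(b_j)-a\|\le\varepsilon_j/4$. Finally, $\|a-x\|\le\eta_{j+1}=\varepsilon_j/4$. This proves (8).

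For $j\notin T$, the factor $\Theta_j$ in (7) imposes the same conditions on $b_j$. Thus the restriction of $\Psi$ to $X$ vanishes outside a compact subset of the interior of $X$. By Stokes' theorem, the integral of $d\Psi$ over that interior is 0.

The left side of (7) is supported in the same interior. By Fubini's theorem and (K2), its integral is $\pm1$. This contradiction proves (ii) and (iii). QED.

## III. WIDTHS OF HIERARCHICAL CLASSIFIERS

The lower bounds apply to the trees of [1]. Take widely spaced translates of the data set in the direction $(1,\dots,1)$, one for each subclass, and group them into classes. The linear encoders of (ii) keep the copies apart, so the union is compressible and each of its codes separates the subclasses. A tree that classifies correctly sends a whole copy down one branch, and that branch is a stack on the copy. The choice of clustering algorithm plays no part.

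We now ask by what factor the nodes must be widened. Call $c\ge1$ *sufficient* if, for all $m_1<\dots<m_k$, there is a constant $K$ with the following property: for all tolerances, every compressible set has a stack of widths $\lfloor cm_i\rfloor$ and errors at most $K\varepsilon_i$.

**The doubling algorithm for a hierarchy (after [13]):**

1. Obtain a separate mirror of the raw input for each width $m_i$.
2. From each interval $[2^u,2^{u+1})$ that contains some $m_i$, keep the largest such width.
3. Let the root compute the concatenation of the kept codes.
4. Pass to level $i$ the kept codes up to and including the one from the interval containing $m_i$.

**Corollary.** The least sufficient factor is 4. For two levels it is $\varphi=(1+\sqrt5)/2$. Both are attained with $K=1$.

**Proof:** If $2^u\le m_i<2^{u+1}$, the algorithm gives level $i$ fewer than $2^{u+2}\le4m_i$ units. Part (i) shows that 4 is sufficient.

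Let $1\le c<4$. Choose an integer $P>2$ with $c'=c(P+1)/(P-2)<4$, and take $m_i=P+i$. For a chain that fits with the weights of (ii), write $x_t=P+i_t$ and $S_t=x_1+\dots+x_t$. Condition (1) gives $S_t\le c'x_{t-1}$. As in [13, Lemma 3], the ratios $\rho_t=S_t/S_{t-1}>1$, for $t\ge2$, satisfy

$$\rho_2\le c',\qquad \rho_{t+1}\le c'(1-1/\rho_t)\le(c'/4)\rho_t.$$

So the length $q$ is bounded independently of $k$. Since $x_q\le(c')^qP$, no complete chain fits when $k$ is large. Part (ii), with $\varepsilon_i=(8K)^{-i}$, then excludes every $K\ge1$.

For two widths $r<m$, either $m\le\varphi r$ or $m+r\le\varphi m$, so (i) applies with $c=\varphi$. For $c<\varphi$, take $r$ large and $m=\lfloor\varphi r\rfloor$. Then $cr<m$ and $cm<m+r-2$, so (ii) applies. QED.

Keeping a prefix of a code is one particular lower encoder, and it is the one used by the construction. The same constants therefore hold for nested autoencoders.

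## IV. DEMONSTRATION AND RESULTS

In the Mirroring Theorem the lower node has exactly $r$ units. For this case an explicit example removes the two-unit gap. The use of symmetric families of double points as an obstruction is familiar from the theory of projected embeddings [19].

**Example:** Let $1\le r<m$ and $I=[-1,1]$, and write $|\cdot|$ for the Euclidean norm. For $b\in\mathbb R^r$, put $\lambda(b)=\sum_ib_i$ and $\kappa(b)=\max(|b|-\frac12,0)$. Define

$$\psi(b)=\big(b_1^2,\dots,b_r^2,\ \lambda(b)^2+\kappa(b)\lambda(b),\ 0,\dots,0\big)\in\mathbb R^m,$$

$$X=\{(\psi(b)+\delta u,\ \varepsilon b):\ b\in I^r,\ u\in I^m\}\subset\mathbb R^{m+r}.$$

This is a sheared cube. Keeping the first block gives a mirror of width $m$ and error $\varepsilon$. Keeping the second gives a mirror of width $r$ and error $\delta$.

**Proposition.** There is $\eta>0$, depending only on $r$, with the following property. For all $0<\varepsilon\le\delta\le\eta/4$, every stack on $X$ with $M_1=r$ and $M_2\le m+r-1$ has $e_2\ge\delta$ or $e_1>\eta/4$.

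**Lemma 2.** There is $\eta>0$ such that the following holds. If $g:I^r\to\mathbb R^r$ satisfies

$$g(y)=g(y')\ \Longrightarrow\ \|\psi(y)-\psi(y')\|\le\eta,\tag{9}$$

then $g(b)\ne g(-b)$ whenever $|b|=\frac12$.

*Proof.* Let $S$ range over the diagonal sign matrices. We have $\psi(b)=\psi(b')$ exactly when $b'=Sb$ for some $S$ and

$$(\lambda(b)-\lambda(b'))(\lambda(b)+\lambda(b')+\kappa(b))=0.$$

Let $N$ be the set of $b$ for which the first factor vanishes for some $S\ne\mathrm{Id}$, or the second vanishes for some $S\ne-\mathrm{Id}$. It is closed and semialgebraic, of dimension at most $r-1$. For $b\notin N$, the fibre of $\psi$ through $b$ is contained in $\{b,-b\}$, and it equals $\{b\}$ if $|b|>\frac12$.

By compactness it suffices to find $\eta$ that works near a given $b_0$ with $|b_0|=\frac12$. Choose an open Euclidean ball $U$ about $b_0$, of radius less than $\frac14$, such that $\partial U$ contains no point $Sb_0$ and $\dim(\partial U\cap N)\le r-2$. All but finitely many radii qualify.

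Put $J=\bigcup_SS(\partial U\cap N)$. Then $U\setminus J$ is open, connected and contains $b_0$. By the description of the fibres, no point of $\pm(U\setminus J)$ has the same $\psi$-value as a point of $\partial U$.

Choose $c\in U\setminus J$ with $|c|>\frac12$ and $\pm c\notin N$. Let $V\subset U$ be a small closed ball about $c$ consisting of such points. Let $C\subset U\setminus J$ be a compact connected set containing $c$ and a neighbourhood of $b_0$. The map $\psi$ separates every pair in each of the compact families

$$(\pm C)\times\partial U,\qquad \{-c\}\times\bar U,\qquad \{c\}\times(\bar U\setminus\operatorname{int}V),$$

$$\{(c+v,\ c-tv):\ c+v\in\partial V,\ 0\le t\le1\}.$$

For small $\eta$, every $g$ satisfying (9) separates these pairs too.

By the fourth family, the map $v\mapsto g(c+v)-g(c)$ on $\partial V-c$ is homotopic, avoiding zero, to an odd map. An odd map has odd degree by Borsuk's theorem [20]. By the third family and excision, $\deg(g,U,g(c))$ is odd. By the second, $\deg(g,U,g(-c))=0$. By the first, $\deg(g,U,g(y))$ is constant for $y\in C$ and constant for $y\in-C$. Hence $g(b)\ne g(-b)$ for all $b\in C$. ∎

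**Proof of the Proposition:** Use the coordinates $(b,u)$ on $X$, and suppose that $e_2<\delta$ and $e_1\le\eta/4$.

The boundary of $\{|b|\le\frac12\}\times I^m$ is a centrally symmetric sphere of dimension $m+r-1$. By the Borsuk–Ulam theorem, it contains a point with $F_2(b,u)=F_2(-b,-u)$. The two data points share a code, so they are less than $2\delta$ apart. Since $\psi$ is even on $\{|b|\le\frac12\}$, their first blocks differ by $2\delta u$. Thus $\|u\|<1$, which forces $|b|=\frac12$.

For $y\in I^r$, let $h(y)$ be $4\langle y,b\rangle$ truncated to $[-1,1]$, and put $g(y)=F_1(y,h(y)u)$. If $g(y)=g(y')$, then

$$\|\psi(y)-\psi(y')\|\le2e_1+2\delta\le\eta.$$

But $F_1$ factors through $F_2$, so $g(b)=g(-b)$. This contradicts Lemma 2. QED.

Both $\delta$ and $\varepsilon/\delta$ can be arbitrarily small. To stay within a constant factor of the two separate mirrors, the root must therefore be as wide as the input. Table I collects the two-level results.

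TABLE I. LEAST ROOT WIDTH THAT ALWAYS MATCHES MIRRORS OF WIDTHS $r<m$, UP TO A CONSTANT FACTOR IN ERROR

| Width $R$ of the lower node | Euclidean codes | Polyhedral codes |
|---|---|---|
| $R=r$ | $m+r$ | $m+r$ |
| $r<R<m$ | between $m+r-2$ and $m+r$ | $m+r$ |
| $R=m$ | $m$ | $m$ |

## V. SIGNIFICANCE OF THE RESULTS & CONCLUSIONS

Exact invertibility is what allows the Mirroring Theorem to pass codes down a tree at no cost. Once tolerances are allowed, there are data on which essentially nothing improves on carrying the coarse code alongside the fine one. The option mentioned in [1], of giving a lower node the raw input, therefore has a provable advantage that no amount of depth or training can replace.

The results have three limits.

First, the errors are uniform over the data. We make no claim about mean squared error or the 95% stopping rule of [1], for which topological obstructions can disappear [5].

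Second, the coarse codes in our examples are necessarily sensitive to small features. If the coarse mirror is an $L$-Lipschitz map of $\mathbb R^n$, applying it to the fine reconstruction gives a stack of widths $r$ and $m$ with errors $\delta+L\varepsilon$ and $\varepsilon$. The Example has $L=O(1/\varepsilon)$ and a coarse error bounded below, so this estimate has the right order there.

Third, for Euclidean codes outside the case of Section IV, a gap of at most two units per concatenated code remains. It does not affect the constants $\varphi$ and 4.
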